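# Efficient Adjustment in Summary Causal Graphs Can Require a Doubly Exponential Look-Back

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary causal graphs (SCGs) record which time series influence each other without specifying the lags. Belciug, Ferreira and Assaad proposed a quasi-optimal adjustment set for SCGs. They argued that covariates preceding the treatment by more than the maximal lag bring no gain, and asked whether a better set can be found. We study how far back such a set may lie and how hard it is to detect. We consider instantaneous effects, no hidden confounding, and a treatment that lies on no cycle other than a self-loop. Effects are estimated by least squares from independent trajectories of a linear Gaussian model whose graph is time invariant and whose coefficients may vary with time.

For every $k$ we construct an SCG with $O(k^3)$ nodes and maximal lag one in which the quasi-optimal set is at least as efficient as every valid set involving fewer than $2^{2^k}$ time steps. Yet a longer valid set beats it by an arbitrarily large factor in suitable models. Conversely, if an SCG has no optimal set for some length of the series, this already happens at a doubly exponential length. Deciding whether an optimal set exists for all lengths is EXPSPACE-complete, so no criterion computable in polynomial space can settle the question.

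## 1 Introduction

A causal effect can often be estimated by adjusting for any of several sets of covariates. All valid sets remove confounding bias, but they can give very different variances. In a known directed acyclic graph (DAG) without hidden variables, one valid set minimizes the asymptotic variance in every compatible model, and it is easy to compute (Henckel et al., 2022; Rotnitzky and Smucler, 2020). With hidden variables such a set may fail to exist (Smucler et al., 2022; Runge, 2021). Kim et al. (2026) characterized its existence for nonparametric adjustment and proved that the decision problem is coNP-complete.

In longitudinal studies, the available knowledge is often only a summary causal graph (SCG), which has one node per time series. Assaad et al. (2024) and Yvernes et al. (2025) settled identifiability by adjustment in SCGs, and the latter gave a pseudo-linear algorithm. Belciug et al. (2025) turned to efficiency. For the effect of $X_{t-\gamma}$ on $Y_t$, they defined a *quasi-optimal* set inside the window $[t-\gamma-\gamma_{max},t]$, where $\gamma_{max}$ is the maximal lag. Their discussion asserts that earlier variables are irrelevant for optimality, and their conclusion leaves open whether a better set can be identified from the SCG.

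The closest result that we know on the amount of past that matters is due to Jahn et al. (2025). For identifiability in a known periodic graph with hidden confounding, they showed that an exponentially long segment suffices.

In this paper we show that, for efficiency in SCGs, the relevant past can be doubly exponentially long in the worst case, even without hidden variables. We construct SCGs in which the quasi-optimal set is optimal within every window below such a length, and then ceases to be optimal. We also prove a doubly exponential upper bound, and show that deciding the existence of an optimal set is EXPSPACE-complete. All results concern the setting of Section 2: an instantaneous effect, no feedback into the treatment, and linear Gaussian cohort models with a time-invariant graph and unrestricted coefficients.

Section 2 fixes the setting. Section 3 gives a criterion for optimality and the upper bound. Section 4 gives the lower bounds. Section 5 discusses the results and Section 6 concludes. The proofs are in the Appendix.

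## 2 Preliminaries and problem setup

We observe $d$ time series at times $t-T,\dots,t$, and call $T\ge\gamma_{max}\ge1$ the *look-back*. We write $V[j]$ for $V_{t-j}$ and say that this vertex has *type* $V$ and *depth* $j$. A full-time DAG (FT-DAG) has edges of the form $A[j+l]\to B[j]$ with $0\le l\le\gamma_{max}$. It is *compatible* with the SCG $\mathcal G^s$ that contains $A\to B$ exactly when such an edge exists.

**Assumption 1 (No hidden confounding).** The noise variables are mutually independent.

**Assumption 2 (Stationary graph).** The presence of the edge $A[j+l]\to B[j]$ does not depend on $j$.

Assumption 2 constrains the graph and not the coefficients. Belciug et al. (2025, Section 2) allow this for cohort data, and Jahn et al. (2025) use the same convention.

**Assumption 3 (Query).** The target is the effect of $X[0]$ on $Y[0]$. In $\mathcal G^s$, the node $X$ is an ancestor of $Y\neq X$ and lies on no cycle other than a self-loop.

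This is Condition A of Belciug et al. with $\gamma=0$, so the effect is identifiable.

**Valid sets.** A set $\mathbb Z$ of vertices other than $X[0],Y[0]$ is *valid* if it is an adjustment set in every compatible FT-DAG. In one DAG, this holds exactly when two conditions are met (Shpitser et al., 2010; van der Zander et al., 2019):

- $\mathbb Z$ contains no *forbidden* vertex, that is, no descendant of a vertex other than $X[0]$ on a directed path from $X[0]$ to $Y[0]$;
- $\mathbb Z$ d-separates $X[0]$ and $Y[0]$ once the first edges of these paths are removed.

The *moral graph* of a DAG joins vertices that have a common child and drops all directions. A set $\mathbb Z$ d-separates two sets exactly when it separates them in the moral graph of the ancestors of all three sets (Lauritzen et al., 1990).

**Orders.** An *order* is a linear order $\sigma$ of the nodes of $\mathcal G^s$ in which every edge that lies on no cycle points forward. Any acyclic set of edges points forward in some order. The FT-DAG $\mathcal G_\sigma$ realizes every edge of $\mathcal G^s$ at all lags $1,\dots,\gamma_{max}$, and also realizes the forward edges at lag $0$. Every compatible FT-DAG is a subgraph of some $\mathcal G_\sigma$, so it is enough to check validity in these graphs.

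**Variance.** A *model* is a linear Gaussian structural model on a compatible FT-DAG, with positive noise variances. For independent trajectories and a valid set $\mathbb Z$, the least squares estimator has asymptotic variance

$$\operatorname{avar}(\mathbb Z)=\frac{\operatorname{Var}(Y[0]\mid X[0],\mathbb Z)}{\operatorname{Var}(X[0]\mid\mathbb Z)}\tag{1}$$

(Henckel et al., 2022, Proposition 1). We allow zero coefficients. Since (1) is continuous in the coefficients, excluding them would change none of our statements.

**Definition 1 (Optimal set and horizon).** A valid set is *optimal* if it minimizes (1) among valid sets in every model. The *horizon* $T^*$ of $\mathcal G^s$ is the least look-back for which no optimal set exists. If there is no such look-back, then $T^*=\infty$.

**Problem 1.** How large can a finite horizon be?

**Problem 2.** How hard is it to decide whether the horizon is finite?

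## 3 A criterion for the existence of an optimal adjustment set in SCGs

Let $\mathbb C=(De(X,\mathcal G^s)\cap An(Y,\mathcal G^s))\setminus\{X\}$, and let $\mathbb C[0]$ be its vertices of depth $0$. Define

$$\mathbb O=\{V[j]\mid V\in Pa(\mathbb C,\mathcal G^s),\ 0\le j\le\gamma_{max}\}\setminus(\{X[0]\}\cup\mathbb C[0]).$$

If every node of $\mathbb C$ lies on a directed path from $X$ to $Y$, then $\mathbb O$ is exactly the quasi-optimal set of Belciug et al. This will be the case in all our constructions.

As in a single graph with hidden variables (Kim et al., 2026, Theorem 2), only one candidate needs to be examined.

**Proposition 1.** The set $\mathbb O$ is valid. If an optimal set exists, then $\mathbb O$ is optimal.

**Definition 2 (Witness).** A *witness* for a valid set $\mathbb Z$ consists of an order $\sigma$ and a path from $X[0]$ to $\mathbb O$ that contains no vertex of $\mathbb Z$. The path is taken in the moral graph of the ancestors of $\{X[0]\}\cup\mathbb O$ in $\mathcal G_\sigma$.

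**Proposition 2.** Let $\mathbb Z$ be valid. If it has no witness, then $\operatorname{avar}(\mathbb O)\le\operatorname{avar}(\mathbb Z)$ in every model. If it has a witness, then the infimum of $\operatorname{avar}(\mathbb Z)/\operatorname{avar}(\mathbb O)$ over models is $0$.

Thus an optimal set exists exactly when no valid set has a witness. A cut-and-paste argument in the style of Jahn et al. (2025), run for all orders at once, bounds the horizon.

**Theorem 1.** Under Assumptions 1–3, suppose that $T^*<\infty$ and put $n=d\gamma_{max}+2$. Then no optimal set exists for any $T\ge T^*$, and

$$T^*\le\gamma_{max}+(4n)^{n(d!+1)}.$$

Whether $T^*$ is finite can be decided in exponential space.

For fixed $\gamma_{max}$ this bound is $2^{2^{O(d\log d)}}$.

## 4 Lower bounds for improving on the quasi-optimal adjustment set

The two main results use the models of Section 2, in which coefficients may depend on time.

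**Theorem 2.** For every $k\ge1$ there is an SCG with $O(k^3)$ nodes that satisfies Assumption 3 and has the following properties under Assumptions 1–2 with $\gamma_{max}=1$. Its quasi-optimal set is $\mathbb O$, and:

1. for every look-back, and every valid set $\mathbb Z$ whose variables come from fewer than $2^{2^k}$ time steps, $\operatorname{avar}(\mathbb O)\le\operatorname{avar}(\mathbb Z)$ in every model;
2. for every sufficiently large look-back, there is a valid set $\mathbb Z$ such that the infimum of $\operatorname{avar}(\mathbb Z)/\operatorname{avar}(\mathbb O)$ over models is $0$.

In particular, $2^{2^k}\le T^*<\infty$.

**Theorem 3.** Under Assumptions 1–3, deciding whether an optimal set exists for every look-back is EXPSPACE-complete. It is EXPSPACE-hard already for $\gamma_{max}=1$, and so is deciding whether the quasi-optimal set is optimal for every look-back.

To prove them, we force every witness to spell out a computation along the time axis, and let the orders check that computation. Encoding computations in periodic structures goes back to Orlin (1981). Chordless paths, on which our argument rests, were used in hardness proofs by Bienstock (1991).

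### 4.1 Switching programs

Fix Boolean variables $y_1,\dots,y_k$ and *tracks* $1,\dots,m$, with $m\ge4$ even. Tracks $2,\dots,m-1$ are *inner*. A *program* is a word made of two kinds of instructions:

- $\mathrm{join}(i,i')$, for distinct tracks $i,i'$;
- $\mathrm{gate}(i,\lambda)$, for an inner track $i$ and a literal $\lambda$.

Under a truth assignment, a program describes a network. Each track is a wire running along the word. A join connects two wires at its position, and a gate interrupts its wire if $\lambda$ is false. We write $\mathrm{cut}(i)$ for $\mathrm{gate}(i,y_1)\,\mathrm{gate}(i,\neg y_1)$. All programs are required to begin and end by cutting every inner track. A program is *insulating* if wires $1$ and $m$ are disconnected under every assignment.

**Lemma 1.** Consider a deterministic Turing machine with a binary tape of $2^k$ cells, together with an input. One can build a nondeterministic finite automaton that accepts some insulating program if and only if the machine accepts. The construction takes time polynomial in $k$ and in the sizes of the machine and the input. Every accepted insulating program is at least as long as the computation. For a fixed machine and empty input, there are $O(k)$ transitions and tracks.

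### 4.2 The SCG of an automaton

Fix an automaton that accepts programs, and let $\gamma_{max}=1$. To *link* two types means to give them a new common child, called a *hub*. Their vertices then become adjacent in the moral graph whenever their depths differ by at most one.

**Main states.** The main states are $h_0,h_1,h_2,h_3$, the states $(\delta,0),\dots,(\delta,3)$ for each transition $\delta$, and $f_0,f_1,f_2$. We write $f=f_2$. The index of a state is its *phase*, taken modulo $4$.

Within each of these groups, a state is succeeded by the next one. In addition:

- $(\delta,0)$ succeeds $h_3$ if $\delta$ leaves the initial state;
- $(\delta',0)$ succeeds $(\delta,3)$ if $\delta'$ can follow $\delta$;
- $f_0$ succeeds $(\delta,3)$ if $\delta$ enters an accepting state.

A *run* is a sequence of successive states from $h_0$ to $f$. Runs spell exactly the accepted programs.

**Body types.** Add a Boolean variable $z$. For each literal $\lambda$ of $y_1,\dots,y_k,z$, create a type $D_\lambda$, with edges $D_\lambda\rightleftarrows D_{\neg\lambda}$. The literal $\lambda$ is *true* in an order if $D_\lambda$ precedes $D_{\neg\lambda}$. To make a type a *$\lambda$-contact* means to make it a parent of $D_{\neg\lambda}$.

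Each main state $p$ has a set $\mathbb B_p$ of *body types*. This set is empty for $h_0,h_1,h_2$ and $f$. For $f_1$ it consists of a type $e$ on track $1$ and a type $e'$ on track $m$. Every other main state has one type on each track. All these types are new, except in two cases.

- If $\delta$ reads $\mathrm{gate}(i,\lambda)$, the type of $(\delta,1)$ on track $i$ is $D_\lambda$. This state also contains $D_{\neg z}$, which lies on no track and is linked with $D_\lambda$. The type of $(\delta,2)$ on track $i$ is made both a $\lambda$-contact and a $\neg z$-contact.
- If $\delta$ reads $\mathrm{join}(i,i')$, the type of $(\delta,1)$ on track $i$ is $D_z$. The type of $(\delta,2)$ on track $i'$ is made a $z$-contact.

Link the types on the same track in successive states, except for $D_\lambda$ and its contact in a gate. In $h_3$, link tracks $3$ and $4$, tracks $5$ and $6$, and so on. In $f_0$, link tracks $2$ and $3$, tracks $4$ and $5$, and so on. Let $b_1,b_2$ be the types of $h_3$ on tracks $1$ and $2$. Each body type occurs in states of a single phase, which we call its phase.

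**Rail types.** Each main state $p$ receives a *right* type $r_p$ and four *left* types $\ell_p,n_p,c_p,c'_p$. Add the edge $r_p\to\ell_p$ and the four *lock edges*

$$\ell_p\to n_p\leftarrow c_p,\qquad n_p\to r_p\leftarrow c'_p .$$

The pairs $\{\ell_p,c_p\}$ and $\{n_p,c'_p\}$ are called *mates*.

Before $h_0$, insert a chain of new states, the *preamble*. It starts with a state $\iota$. Then, for each main state $p$ in turn, it has four states with left types $n_p,c'_p,\ell_p,c_p$. It ends with one more state, whose successor is $h_0$. The first and last states have new left types, and every preamble state has a new right type.

For any state $q$, we write $\ell_q,r_q$ for its two types. The preamble state with left type $\ell_p$ is the *twin* $\hat p$ of $p$. Let $r_*$ be the right type of the successor of $\hat f$.

Whenever $q'$ succeeds $q$, add the *switching edges* $\ell_q\to r_{q'}$ and $r_q\to\ell_{q'}$. A left type and a right type are *near* if they are the two types of one state or are joined by a switching edge. Link all pairs of rail (left or right) types, except near pairs, mates, and the pair $\{r_f,r_{\hat f}\}$. Add the edge $r_f\to r_{\hat f}$.

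Rail types are linked with body types as follows.

- For a main state $p$, link $\ell_p$, $r_p$ and $r_{\hat p}$ with a body type $B$ if the phases of $B$ and $p$ differ by $2$, or if they are equal and $B\notin\mathbb B_p$.
- For a preamble state that is not a twin, link both of its types with every body type.
- Link $e$ with $\ell_f$ and with $r_{\hat f}$.

**Frame types.** These are $I,W,X$ and the *core* $\{Y,K_1,K_2\}$. The core is a complete directed graph with self-loops. The states $\iota,h_0,f_0,\hat h_0,\hat f_0$ are called *sealing*. Their rail types, together with $b_1$ and $b_2$, are the *ports*. Add the following edges:

- $I\to X$, $I\to r_\iota$ and $W\to\ell_\iota$;
- from $X$ to every core node;
- from the left type of each sealing state to $Y$;
- from the right type of each sealing state, and from $W$, to both $K_1$ and $K_2$;
- $b_1\to K_1$ and $b_2\to K_2$.

Link $I$ with every port except $r_\iota$, and $W$ with every port except $\ell_\iota$. Link $b_1$ and $b_2$ with both rail types of every sealing state.

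**Hubs.** The body types, the rail types, $I$ and $W$ are called *plain*. Give each plain type one further hub as a child of its own. Finally, make every hub a parent of every hub, including itself, and of every core node.

This SCG satisfies Assumption 3. The set $\mathbb C$ is the core, and $\mathbb O$ is the quasi-optimal set.

Informally, a witness must descend into the past along two rails, one starting from $I$ and the other from $W$. The rails spell a program. Between them, the witness is forced to traverse every track, so all tracks stay unadjusted. The orders in which $z$ is true then test the network under each assignment.

**Proposition 3.** If the automaton accepts an insulating program, then for every sufficiently large $T$ some valid set has a witness.

**Proposition 4.** If a valid set $\mathbb Z$ has a witness, then the automaton accepts an insulating program, of length $N$ say, and $\mathbb Z$ contains variables from more than $N$ time steps.

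## 5 Discussion

Theorem 2 shows that variables before $t-\gamma-\gamma_{max}$ do matter for optimality. The longer set is not better in every model, but its advantage in some models is unbounded. No search over windows of polynomial or singly exponential length would reveal this in general.

By the space hierarchy theorem, Theorem 3 unconditionally excludes every characterization that can be evaluated in polynomial space. This includes criteria that enumerate all paths of the SCG, or all compatible FT-DAGs and adjustment sets over a window of polynomial length.

Stationarity of the graph is what makes the improvement possible. Suppose a set had to remain valid when the instantaneous edges at time $t$ are chosen independently of earlier ones. Given a witness, we could orient $\mathbb C[0]$ as a tree directed towards $Y[0]$. All of $\mathbb O$ would then be ancestral to $Y[0]$, and the witness would extend to $Y[0]$, contradicting validity. So no such set beats $\mathbb O$.

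The results have limits. The models that exhibit the gain have time-dependent coefficients. Part 1 of Theorem 2 also holds for time-invariant coefficients, but we do not prove part 2 or Theorem 3 for that smaller class, or for estimation from a single trajectory. The upper bound covers only the queries of Assumption 3. Finally, our graphs are worst-case constructions and say nothing about typical applications.

## 6 Conclusion

For instantaneous effects without feedback into the treatment, in linear Gaussian cohort models with a stationary graph, we bounded the look-back at which optimal adjustment can first fail. With maximal lag one and $d$ large, the largest finite horizon among SCGs with at most $d$ nodes lies between $2^{2^{\Omega(d^{1/3})}}$ and $2^{2^{O(d\log d)}}$. Deciding whether the horizon is finite is EXPSPACE-complete. It remains open to close the gap in the top exponent, to treat time-invariant coefficients, and to find natural classes of SCGs with short horizons.

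## A Appendix

### A.1 Proof of Proposition 1

Let $V$ be a descendant of $\mathbb C$ in $\mathcal G^s$. Then $V$ descends from a child of $X$ in $\mathbb C$. By Assumption 3, this child lies on a directed path $\pi$ from $X$ to $Y$. The edges of $\pi$, together with those of a shortest directed path from $\pi\setminus\{X\}$ to $V$, form an acyclic set. Hence $V[0]$ is forbidden in some $\mathcal G_\sigma$. A valid set $\mathbb Z$ therefore contains no descendant of $\mathbb C[0]$ in any compatible FT-DAG.

The same is true of $\mathbb O\cup\{X[0]\}$, and $\mathbb O$ contains no descendant of $X[0]$. By substitution, $Y[0]$ is a function of $X[0]$, $\mathbb O$ and the noises of $\mathbb C[0]$. These noises are independent of $(X[0],\mathbb O,\mathbb Z)$. Hence $\mathbb O$ is valid, and

$$\operatorname{Var}(Y[0]\mid X[0],\mathbb O)=\operatorname{Var}(Y[0]\mid X[0],\mathbb O,\mathbb Z)\le\operatorname{Var}(Y[0]\mid X[0],\mathbb Z).\tag{2}$$

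Now let $\mathbb Z$ be optimal and suppose $o\in\mathbb O\setminus\mathbb Z$. Some $\mathcal G_\sigma$ contains a directed path from $o$ through $\mathbb C[0]$ to $Y[0]$. Unit coefficients on this path and zero coefficients elsewhere give $\operatorname{avar}(\mathbb O)<\operatorname{avar}(\mathbb Z)$, a contradiction. So $\mathbb O\subseteq\mathbb Z$. Then (1) and (2) give $\operatorname{avar}(\mathbb O)\le\operatorname{avar}(\mathbb Z)$ in every model. ∎

### A.2 Proof of Proposition 2

Write $x=X[0]$. For an order $\sigma$, let $\mathbb A$ be the set of ancestors of $\{x\}\cup\mathbb O$ in $\mathcal G_\sigma$.

If there is no witness, then $\mathbb Z\cap\mathbb A$ d-separates $x$ from $\mathbb O\setminus\mathbb Z$. In every model on a subgraph of $\mathcal G_\sigma$,

$$\operatorname{Var}(x\mid\mathbb Z)\le\operatorname{Var}(x\mid\mathbb Z\cap\mathbb A)=\operatorname{Var}(x\mid(\mathbb Z\cap\mathbb A)\cup\mathbb O)\le\operatorname{Var}(x\mid\mathbb O).$$

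Together with (2), this proves the first claim.

Now let $\mathbb U$ be the vertex set of a witness path, stopped at its first vertex $o\in\mathbb O$. Each of its edges is an edge of $\mathcal G_\sigma$ with tail in $\mathbb U$, or comes from two such edges with a common head in $\mathbb A$. Send one unit of flow from $x$ to $o$ along these edges, counted negatively against the arrows. This gives integer weights $\beta_{uv}$ that vanish unless $u\in\mathbb U$. Outflow minus inflow is $1$ at $x$, $-1$ at $o$, and $0$ elsewhere.

Fix $0<\varepsilon<1/2$. For $v\in\mathbb U$, let $\mu_v$ be its inflow plus $\varepsilon$. For $v\in\mathbb A\setminus\mathbb U$, let $\mu_v=1$. Each $v\in\mathbb A\setminus(\mathbb O\cup\{x\})$ has a child $v'\in\mathbb A$. Choose one, and increase $\beta_{vv'}$ by $\varepsilon$ if $v\in\mathbb U$ and by $1$ otherwise.

All $\mu_v$ are nonzero, so we can define the values $V_v$ of the vertices by

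$$\mu_vV_v=\sum_u\beta_{uv}V_u+\xi_v\qquad(v\in\mathbb A),$$

with independent standard Gaussian $\xi_v$. Let the vertices outside $\mathbb A$, including $Y[0]$, be independent noises.

The quantity $\mu_v-\sum_w\beta_{vw}$ vanishes outside $\mathbb O\cup\{x\}$ and equals $\varepsilon-1$ at $x$. Summing the equations shows that $\sum_v\xi_v$ is $(\varepsilon-1)V_x$ plus a linear function of $\mathbb O$. Hence $\operatorname{Var}(x\mid\mathbb O)\le4|\mathbb A|$.

Write the equations as $MV=\xi$. By construction, $\|M\mathbf 1_{\mathbb U}\|=O(\varepsilon)$. Let $a^\top V$ be the residual of $V_x$ given $\mathbb Z\cap\mathbb A$. Since $\mathbb U$ avoids $\mathbb Z$,

$$1=a^\top\mathbf 1_{\mathbb U}\le\|M^{-\top}a\|\,\|M\mathbf 1_{\mathbb U}\|=\operatorname{Var}(x\mid\mathbb Z)^{1/2}\,O(\varepsilon).$$

The numerators in (1) are equal for the two sets. Therefore $\operatorname{avar}(\mathbb Z)/\operatorname{avar}(\mathbb O)=O(\varepsilon^2)$. ∎

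### A.3 Proof of Theorem 1

Consider the statement that $\mathbb Z$ is valid and has a witness with a given order. Apart from the condition on forbidden vertices, which concerns depth $0$ only, it consists of at most $d!+1$ connectivity tests. Each test takes an ancestral set, forms its moral graph, deletes $\mathbb Z$, and asks whether two terminals are connected. In the witness test we treat $\mathbb O\setminus\mathbb Z$ as one terminal.

Adding a deeper time slice entirely to $\mathbb Z$ changes no test. By Propositions 1 and 2, this proves the first claim.

For $j\ge\gamma_{max}$, consider the $d\gamma_{max}$ vertices with depth in $(j-\gamma_{max},j]$. The *profile* of a test at depth $j$ records which of them are in the ancestral set and which are in $\mathbb Z$. It also records which of them and of the two terminals are connected through depths at most $j$. There are at most $(4n)^n$ profiles.

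All children of a vertex at depth $j+1$ have depth in $(j-\gamma_{max},j+1]$. So the profile at $j+1$ is determined by the profile at $j$ and by the slice of $\mathbb Z$ at depth $j+1$. By Assumption 2, the rule does not depend on $j$. The profile at depth $T$ gives the outcome of the test.

If two depths $j<j'$ have the same profiles in all tests, delete the slices $j+1,\dots,j'$ and shift the deeper ones. All outcomes are preserved with a smaller look-back. At $T=T^*$ this is impossible, which gives the bound.

Finally, an algorithm can guess the order and then $\mathbb Z$, slice by slice, storing only the current profiles. This takes exponential space, and Savitch's theorem (1970) makes it deterministic. ∎

### A.4 Proof of Lemma 1

Fix an assignment $\alpha\in\{0,1\}^k$. Wires $1$ and $m$ are disconnected exactly when the uninterrupted pieces of wire can be labelled by bits so that wire $1$ has label $0$, wire $m$ has label $1$, and joined pieces agree. We may thus regard each track as a one-bit register. A join asserts an equality, and an interruption lets the register take any new value.

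Put $\mathrm{test}(i,0)=\mathrm{join}(i,1)$, $\mathrm{test}(i,1)=\mathrm{join}(i,m)$ and $\mathrm{set}(i,c)=\mathrm{cut}(i)\,\mathrm{test}(i,c)$. Use the $2k+2$ inner tracks $a_1,\dots,a_k,u_0,\dots,u_k$ and $\mathrm{mem}$.

The tracks $a_i$ hold the head position $a$. They are changed only by $\mathrm{set}$, so their values do not depend on $\alpha$. The automaton learns $a_i$ whenever needed, by guessing it and emitting the corresponding test. A wrong guess makes the program non-insulating. In this way it can move the head and detect the ends of the tape. It can also determine the literal $\lambda_i$ that is true exactly when $\alpha_i=a_i$.

Under assignment $\alpha$, the track $\mathrm{mem}$ holds the content of cell $\alpha$. We use two macros.

- **Read $c$.** Emit $\mathrm{set}(u_0,c)$, then $\mathrm{gate}(u_0,\lambda_i)$ for $i=1,\dots,k$, then $\mathrm{join}(u_0,\mathrm{mem})$. This asserts $\mathrm{mem}=c$ if $\alpha=a$, and imposes nothing otherwise.
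- **Release.** For $i=1,\dots,k$, emit $\mathrm{cut}(u_i)\,\mathrm{join}(u_i,\mathrm{mem})$. Then emit $\mathrm{cut}(\mathrm{mem})$. Then, for $i=1,\dots,k$, emit $\mathrm{gate}(u_i,\neg\lambda_i)\,\mathrm{join}(u_i,\mathrm{mem})$. This frees $\mathrm{mem}$ if $\alpha=a$. Otherwise some $u_i$ restores its old value.

To write $c$, release and then read $c$.

The automaton cuts all inner tracks, sets them to $0$, writes the input and returns the head. It then simulates the machine, guessing each scanned bit and reading it. If the machine accepts, it cuts all inner tracks and accepts. An accepted program is insulating exactly when all guesses are correct. Each macro uses $O(k)$ transitions, and each machine step emits at least one instruction. ∎

### A.5 Adjacency in the construction

Let $\Gamma_\sigma$ be the moral graph of the DAG obtained from $\mathcal G_\sigma$ by deleting $X[0]$ and the core vertices of depth $0$. Every remaining vertex is an ancestor both of $Y[0]$ and of $\mathbb O$. Let $\mathbb O_\sigma$ consist of the vertices of $\mathbb O$ whose type is a parent of $Y$ or of a core node that precedes $Y$.

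For a set $\mathbb Z$ of vertices of $\Gamma_\sigma$, the criteria of Section 2 read as follows.

- $\mathbb Z$ is valid exactly when, for every $\sigma$, the graph $\Gamma_\sigma-\mathbb Z$ has no path from $\{I[0],I[1]\}$ to $\mathbb O_\sigma$.
- A witness amounts to a path from $\{I[0],I[1]\}$ to $\mathbb O$ in some $\Gamma_\sigma-\mathbb Z$.

Every vertex of $\mathbb O$ lies in some $\mathbb O_\sigma$. The vertices $W[0],W[1]$ lie in $\mathbb O_\sigma$ exactly when $Y$ is not first in the core.

The following facts come from listing the parents of each node.

**(A1)** Adjacent vertices differ in depth by at most one. Under this condition, distinct plain vertices with equal or linked types are adjacent.

**(A2)** Distinct unlinked plain types $A,B$ give adjacencies in only two ways.

- An edge $A\to B$ joins $A[j+1]$ to $B[j]$. It joins $A[j]$ to $B[j]$ exactly when $A$ precedes $B$.
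- A common child $C$ joins $A[j]$ to $B[j]$ for $j\ge1$. It joins $A[j]$ to $B[j+1]$ exactly when $A$ precedes $C$.

The second case occurs only for parents of the same $D_\lambda$, and for mates, whose unique common child is $n_p$ or $r_p$.

**(A3)** A hub vertex at depth $j\ge1$ is adjacent to every plain vertex at depth $j$ or $j-1$.

**(A4)** For $j\ge2$, the vertex $X[j]$ and each core vertex $K[j]$ are adjacent to all other vertices at depth $j$ or $j-1$ whose type is a parent of a core node. Let $A$ be a plain parent of a core node. Then $A[j+1]$ is always adjacent to $X[j]$. It is adjacent to $K[j]$ exactly when $K$ equals or precedes a child of $A$ in the core.

**(A5)** Distinct left vertices at the same depth $j\ge1$ are adjacent. Distinct right vertices at the same depth are adjacent, except possibly for the types $r_f,r_{\hat f}$. Right vertices at consecutive depths are adjacent, except for the pair $r_f[j],r_{\hat f}[j+1]$, which never is.

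**Layouts.** Place a run $q_{j_0}=h_0,\dots,q_s=f$ at depths $j_0,\dots,s$. Its *layout* is the set $\{B[j]\mid B\in\mathbb B_{q_j}\}$. By (A1) and (A2), its edges are those given by the links between body types, together with an edge from $D_\lambda[j]$ to the $\lambda$-contact at depth $j+1$ whenever $\lambda$ is true. This gives two further facts.

**(L1)** Suppose $z$ is true. Then the track vertices form the network of the program, and the vertices of type $D_{\neg z}$ are pendant. The links inside $h_3$ and $f_0$ only attach dead ends, because of the initial and final cuts. So $e[s-1]$ and $e'[s-1]$ are connected in the layout exactly when wires $1$ and $m$ are.

**(L2)** Suppose $z$ is false. Then no join is present, so track $1$ is isolated from the other tracks. Every gate can be crossed. If an edge $b_1b_2$ is added, the tracks are connected end to end. There is then a path from $e[s-1]$ to $e'[s-1]$, and every such path visits every track vertex.

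### A.6 Proof of Proposition 3

Let $q_2=\iota,\dots,q_s=f$ be the preamble followed by a run that spells an insulating program, with $q_{j_0}=h_0$. Take $T\ge s+1$. Let $\mathbb S$ consist of

- the left rail $I[1],\ell_{q_2}[2],\dots,\ell_{q_s}[s]$;
- the right rail $W[1],r_{q_2}[2],\dots,r_{q_s}[s],r_*[s+1]$;
- the layout, together with $e'[s]$ and $Y[j_0+2]$.

Let $\mathbb Z$ contain all other vertices of $\Gamma_\sigma$. Note that $\mathbb S\cap\mathbb O=\{W[1]\}$.

Apart from the edges of the layout, the edges within $\mathbb S$ are exactly the following.

1. Consecutive vertices on each rail are adjacent, with two exceptions for each main state $p$. The preamble step from $\ell_p$ to $c_p$ requires that $\ell_p$ precede $n_p$. The step from $n_p$ to $c'_p$ requires that $n_p$ precede $r_p$.
2. At a main state $p$, the two rails are adjacent if $r_p$ precedes $\ell_p$.
3. The vertex $e[s-1]$ is adjacent to $\ell_f[s]$, and $e'[s]$ is adjacent to $e'[s-1]$ and $r_*[s+1]$.
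4. The vertex $Y[j_0+2]$ is adjacent to $b_i[j_0+3]$ if $Y$ precedes $K_i$.

Indeed, left and right vertices within one step of each other have near types. The switching edge between them, if any, has its tail at the smaller depth and so gives no adjacency. The same applies to $I\to r_\iota$ and $W\to\ell_\iota$. The phase rule links no vertex of the layout to a nearby rail vertex. No sealing state lies within one step of depth $j_0+2$ or $j_0+3$.

Choose an order with all lock edges forward, $z$ false, and $Y$ first in the core. By (L2), $\mathbb S$ then connects $I[1]$ to $W[1]$. This is a witness, provided that $\mathbb Z$ is valid.

For validity, take any order in which $Y$ is not first in the core. Then $Y[j_0+2]$ does not connect $b_1$ to $b_2$. If a requirement in item 1 fails, the left rail is broken in the preamble, before any edge leaves it. Otherwise $\ell_p$ precedes $r_p$ for every main state $p$, so item 2 gives no edge. A path from $I[1]$ to $W[1]$ must then cross the layout from $e[s-1]$ to $e'[s-1]$. This is impossible by (L2) if $z$ is false, and by (L1) if $z$ is true. ∎

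### A.7 Proof of Proposition 4

Let $\sigma$ be the order of a witness, and let $P$ be a shortest path from $\{I[0],I[1]\}$ to $\mathbb O$ in $\Gamma_\sigma-\mathbb Z$. Then $P$ has no chord, and only its last vertex $\omega$ lies in $\mathbb O$. Any other vertex of $P$ whose type is a parent of a core node therefore has depth at least $2$.

**Step 1: $P$ runs from $I[1]$ to a vertex of type $W$, and contains vertices of both types $b_1$ and $b_2$.**

Validity gives $\omega\notin\mathbb O_\sigma$, so $\omega$ is a port or has type $W$. All neighbours of $I[0]$ other than $I[1]$ lie in $\mathbb O$. The vertex $I[1]$ is adjacent to every port at depth at most $1$. So if $\omega$ were a port, it would be adjacent to the first vertex of $P$. This adjacency holds in every order, which contradicts validity.

Hence $\omega$ has type $W$, and $Y$ is first in the core in $\sigma$. Since vertices of types $I$ and $W$ are never adjacent, $P$ starts at $I[1]$.

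Reorder the core as $K_1,Y,K_2$. By (A4), an edge of $P$ can disappear only if it has an endpoint of type $b_1$. By validity, some edge does disappear. So $P$ contains a vertex of type $b_1$, and by symmetry one of type $b_2$.

**Step 2: the rails start together.**

Let $v$ be the first vertex of $P$ not of type $I$. Let $w$ be the last vertex that is neither of type $W$ nor in the core. By Step 1, $v$ strictly precedes $w$.

Each of $v,w$ is a hub, a port, or of type $X$, and has depth at least $2$. Any such vertex is adjacent to the vertices of $I$, of $W$ and of the core at its own depth. As $P$ has no chord, the part after $w$ never reaches the depth of $v$, and the part before $v$ never reaches the depth of $w$. Thus $v$ and $w$ have a common depth $a$. The vertex before $v$ is $I[a-1]$, and the vertex after $w$ has depth $a-1$.

Since $w$ is not adjacent to $I[a-1]$, it is $r_\iota[a]$ or $X[a]$. By Step 1, $v$ and $w$ are then not consecutive on $P$, so they are not adjacent. This excludes $X[a]$ by (A4), and forces $w=r_\iota[a]$ and $v=\ell_\iota[a]$.

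**Step 3: the rails spell a run.**

Suppose we have states $q_a=\iota,\dots,q_s$ with the following properties.

- $P$ has the *prefix* $I[1],\dots,I[a-1],\ell_{q_a}[a],\dots,\ell_{q_s}[s]$.
- $P$ has a *suffix* made of $r_{q_s}[s],\dots,r_{q_a}[a]$ followed by vertices of $W$ and of the core.
- For $j<s$ we have $q_j\ne f$, and $q_{j+1}$ is either a successor of $q_j$ or a preamble state with the same left type as $q_j$.

Step 2 gives this for $s=a$. Put $q=q_s$, and call $\ell_q[s]$ and $r_q[s]$ the *fronts*. Let $v$ and $w$ now denote the first and last vertices of the remaining *middle* of $P$.

The middle contains vertices of types $b_1$ and $b_2$. So $v\ne w$, and they are non-adjacent if either is a rail vertex. Each of them is adjacent to its own front and to no other vertex of the prefix or suffix.

A *test order* is an order in which all lock edges point forward and $Y$ is second in the core. We may prescribe which of $K_1,K_2$ comes first, and the truth values of all variables. We may also require any one switching edge to point forward, since it forms no cycle with the lock edges.

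In a test order $\tau$, distinct left vertices at positive depths within one step of each other are adjacent, by (A2). The prefix and the suffix remain paths, the latter by (A1) and (A4). Since $\omega\in\mathbb O_\tau$, validity gives:

> **(V)** For no test order $\tau$ are the prefix and the suffix connected in $\Gamma_\tau-\mathbb Z$.

*(a) Both $v$ and $w$ are rail vertices, except that $v$ may have type $e$ when $q=f$.*

A hub at depth $s$ or $s+1$ is adjacent to both fronts. At depth $s-1$ it is adjacent to the prefix vertex of that depth. A body vertex is adjacent to both fronts or to neither, except for type $e$ when $q=f$.

A frame vertex can be adjacent to a front only if $q$ is sealing. It is then adjacent to both fronts, apart from two cases.

- It is a core vertex at depth $s-1$. By (A4), it is adjacent to both fronts in a test order in which its type is not last in the core. This contradicts (V).
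- We have $q=\iota$ and the vertex is $I[s-1]$ or $W[s-1]$. Then $s=a$ or $q_{s-1}=\iota$. So it equals or is adjacent to a vertex of the prefix or suffix at depth $s-1$, which is impossible.

*(b) If $v$ is a rail vertex, then $v=\ell_{q'}[s+1]$, where $q'$ is $q$ or a successor of $q$.*

Suppose $v$ is a right vertex. It is not adjacent to $r_q[s]$, so the two types are $r_f$ and $r_{\hat f}$. Its adjacency to $\ell_f[s]$ must then come from the edge $r_f\to\ell_f$. Hence $q=\hat f$ and $v$ is $r_f[s]$ or $r_f[s+1]$. By (A5), $v$ is adjacent to the suffix vertex one step shallower, a contradiction.

So $v$ is a left vertex whose type is near $r_q$. This type is the left type of $q$, of a successor, or of a predecessor. A successor's type at depth $s-1$ or $s$ is joined to $r_q[s]$ by a switching edge in a suitable test order. So is a predecessor's type at depth $s$ or $s+1$. Both cases contradict (V).

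The remaining candidates at depth $s-1$ equal or are adjacent to the prefix vertex of that depth. This follows from (A5) if $s>a$, and from the link between $I$ and $\ell_\iota$ if $s=a$. This proves (b).

*(c) We have $w=r_{q''}[s+1]$, where $q''$ equals or succeeds a state with left type $\ell_q$.*

If $w$ were a left vertex, its type would be the mate of $\ell_q$. Its adjacency to $r_q[s]$ would come from a link or a switching edge. In a suitable test order it would be adjacent to both fronts, contradicting (V).

So $w$ has a right type $r_{q''}$ near $\ell_q$. Thus $q''$ equals, succeeds or precedes a state with left type $\ell_q$. As in (b), (V) excludes successors at depths $s-1$ and $s$, and predecessors at depths $s$ and $s+1$. It remains to exclude the other candidates of depth at most $s$.

If $s=a$, the only one is $r_\iota[a-1]$, which is adjacent to $I[a-1]$. If $s>a$, then by (A5) each of them equals or is adjacent to $r_{q_{s-1}}[s-1]$, unless it is $r_f[s-1]$ and $q_{s-1}=\hat f$. In that last case $q''=f$ forces $q=\hat f$, and $r_f[s-1]$ is not adjacent to the front $r_{\hat f}[s]$. This proves (c).

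Moreover, $q''$ is not a main state with left type $\ell_q$. Otherwise the edge $r_{q''}[s+1]\to\ell_q[s]$ would join $w$ to the prefix.

*(d) Extension.*

Suppose $v=\ell_{q'}[s+1]$. The vertices $v$ and $w$ are not adjacent, so their types are near. By (V), these types are not joined by a switching edge. Hence $\ell_{q'}=\ell_{q''}$.

If $q'=q$, then $q''$ is a preamble state with left type $\ell_q$. If $q'$ succeeds $q$, then $q''=q'$. Indeed, the successors of the states with left type $\ell_q$ have pairwise distinct left types, all different from $\ell_q$. So, when $q\ne f$, the three properties extend to depth $s+1$ with $q_{s+1}=q''$.

As $T$ is finite, we eventually reach $q_s=f$. This state has no successor, and $q''\ne\hat f$ by (A5). So (c) gives $w=r_*[s+1]$, and the argument just given shows that $v$ is not a rail vertex. By (a), it has type $e$. Since $e$ is linked with $r_*$, we get $v=e[s-1]$.

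Main states are entered only as successors. Hence the sequence of states ends with the last preamble state followed by a run $q_{j_0}=h_0,\dots,q_s=f$.

**Step 4: the middle is confined to the layout.**

Let $\mathbb L$ consist of the layout of this run and the frame vertices with depth strictly between $j_0$ and $s-2$. These two depths carry the sealing states $h_0$ and $f_0$.

Let $u$ be the first vertex after $v$ that is not in $\mathbb L$. Its depth lies in $[j_0,s]$. So $u$ is a middle vertex other than $v$ and $w$, and it is adjacent to neither the prefix nor the suffix. By (A3) and (A5), it is neither a hub nor a rail vertex.

Suppose $u$ is a frame vertex. Its predecessor is a frame vertex of $\mathbb L$ or some $b_i[j_0+3]$. As $u\notin\mathbb L$, its depth is $j_0$ or $s-2$. There it is adjacent to the rails, a contradiction.

So $u$ is a body vertex $B[j]$. We cannot have $j=j_0$, because the last preamble state is linked with all body types. Suppose $j_0<j<s$. Non-adjacency to the rails at depths $j-1,j,j+1$ forces $B$ to have the phase of $q_j$ and to lie in $\mathbb B_{q_j}$. This contradicts $u\notin\mathbb L$.

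Thus $j=s$, and the predecessor of $u$ is $e[s-1]$ or $e'[s-1]$. Hence $B$ is $e$, $e'$, or a body type of $f_0$. All of these except $e'$ are linked with $\ell_f$. So $u=e'[s]$. It is preceded by $e'[s-1]$ and, being adjacent to $w$, it is followed by $w$.

**Step 5: the program is insulating.**

Within the layout, only $b_1[j_0+3]$ and $b_2[j_0+3]$ are adjacent to frame vertices. Replace the frame vertices in the middle by an edge $b_1b_2$. We obtain a path from $e[s-1]$ to $e'[s-1]$ in the layout with this edge added. By Step 1, it passes through both $b_1$ and $b_2$.

If $z$ were true in $\sigma$, the initial cut of track $2$ would leave $b_2$ in a dead end attached only to $b_1$. So $z$ is false. By (L2), $P$ contains every track vertex, and therefore none of them is in $\mathbb Z$.

Now take any assignment of $y_1,\dots,y_k$, and a test order that realizes it with $z$ true. If wires $1$ and $m$ were connected, then (L1) would connect the prefix to the suffix through the track vertices, $e'[s]$ and $w$. This contradicts (V). So the program is insulating.

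Finally, every hub at a depth between $j_0$ and $s$ is adjacent to both rails in every order. By (V), it belongs to $\mathbb Z$. Since $s-j_0\ge4N$, the set $\mathbb Z$ contains variables from more than $N$ time steps. ∎

### A.8 Proofs of Theorems 2 and 3

For Theorem 2, apply Lemma 1 to a fixed machine that counts in binary through all $2^{2^k}$ tape contents and then accepts. The automaton accepts an insulating program, and every such program has length at least $2^{2^k}$.

The associated SCG has $O(k)$ rail types, $O(k^2)$ body types and $O(k^3)$ links, hence $O(k^3)$ nodes. Part 1 follows from Propositions 4 and 2, and part 2 from Propositions 3 and 2. The bounds on $T^*$ follow from Propositions 1–4.

For Theorem 3, membership in EXPSPACE is part of Theorem 1. Every language in EXPSPACE is decided by a deterministic machine with a binary tape of $2^k$ cells, where $k$ is polynomial in the input length. Lemma 1 and Section 4.2 turn an input into an SCG in polynomial time.

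By Propositions 1–4, if the machine rejects, then the quasi-optimal set is optimal for every look-back. If it accepts, then no optimal set exists for large look-backs. Since EXPSPACE is closed under complement, both hardness claims follow. ∎
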